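# Inducing Type Hierarchies for Coarse-to-Fine Markov Logic: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse-to-fine inference for Markov logic relies on a type hierarchy under which the model needs few typed clauses. Such hierarchies are built by hand or found by heuristic search. We ask whether a nearly optimal one can be computed, given the exact weight of every ground clause over $n$ constants. The answer turns on two conditions. A model is *aligned* if each typed clause takes all its types from one level of the hierarchy. A hierarchy is *regular* if the types on each level have sizes within a fixed factor $\rho\ge3$. Under both conditions, and for a fixed number of variables per clause, we give a deterministic polynomial-time constant-factor approximation. We also show that the optimal size is, up to constants, a sum of nearest-neighbor distances plus the number of first-order clauses. Neither condition can be dropped, even for one clause with two variables. Without alignment, approximation within $n^{1/2-\epsilon}$ is NP-hard. Without regularity, approximation within $2^{\log^{1-\epsilon}n}$ would put NP in quasi-polynomial time.

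## Introduction

First-order probabilistic models are compact because many groundings share a weight. Type hierarchies allow this sharing to occur at several scales: a clause over coarse types sets a default, and clauses over finer types correct it. Kiddon and Domingos (2011) built their Coarse-to-Fine Probabilistic Inference (CFPI) framework on this representation. The fewer corrections a model needs, the fewer refinements CFPI performs. Their experiments use given hierarchies, and they leave hierarchy induction for future work. For simplicity, they also refine all the variables of a clause together.

In this paper, we ask how well one can find the hierarchy that makes a given model smallest. We show that simultaneous refinement matters a great deal for this question. It produces *aligned* models, in which every typed clause uses types from a single level. For aligned models of fixed arity over *regular* hierarchies, whose types have comparable sizes on each level, the optimum can be approximated within a constant factor. The factor is independent of the domain size and of the depth and branching of the optimal hierarchy. If a clause may combine types from different levels, even a factor of $n^{1/2-\epsilon}$ is NP-hard. Regularity is needed as well. Table 1 summarizes the results.

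| | Regular hierarchies | All hierarchies |
|---|---|---|
| Aligned models | Constant factor (Theorem 1) | Hard within $2^{\log^{1-\epsilon}n}$ (Theorem 3) |
| All typed models | Hard within $n^{1/2-\epsilon}$ (Theorem 2) | Hard within $n^{1/2-\epsilon}$ (Theorem 2) |

Table 1: Approximating the smallest exact representation, for fixed arity $d\ge2$ and fixed regularity $\rho\ge3$. The bottom row assumes P $\ne$ NP. The top right entry assumes that NP is not in quasi-polynomial time.

Previous work gives guarantees mainly when the hierarchy is known or has only one level. Agarwal et al. (2007) study the sparsest representation of a table over given hierarchies. Karloff et al. (2011) prove that the two-dimensional case is NP-hard and give a randomized 2-approximation. For a single level with a prescribed number of clusters, clustering each dimension separately approximately minimizes reconstruction error (Anagnostopoulos, Dasgupta, and Kumar 2008; Puolamäki, Hanhijärvi, and Garriga 2008; Jegelka, Sra, and Banerjee 2009). We use this idea at every scale, and show that the rescaled errors add up to the number of clauses in an exact representation, within constant factors.

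Methods that search for the clusters or the hierarchy in relational data are generally heuristic (e.g., Roy et al. (2006), Kok and Domingos (2007), Lee, Ko, and Shin (2022)). In graph theory, the signed tree models of Bonnet et al. (2024) are close relatives of typed models, and those authors prove that an associated degeneracy parameter is NP-hard to compute. We know of no earlier constant-factor algorithm, or polynomial-factor hardness result, for minimizing the number of typed clauses over the choice of hierarchy.

After some background, we define the problem, present the algorithm, and state the two hardness results. The appendix contains the proofs.

## Background

A *Markov logic network (MLN)* attaches weights to first-order clauses (Domingos and Lowd 2009). A *grounding* of a clause substitutes a constant for each variable. The probability of a world is proportional to the exponential of the total weight of the groundings it satisfies. In a *typed MLN*, each variable of a clause is restricted to a *type*, which is a set of constants. The tuple of these types is the clause's *signature*. A first-order clause may occur with many signatures, and their weights add wherever they overlap. CFPI starts with signatures made of root types and repeatedly replaces every non-leaf type in a signature by its direct subtypes (Kiddon and Domingos 2011).

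Our hardness proofs use two published results.

**Fact 1** (Austrin, Guruswami, and Håstad 2017) *Fix $g\ge1$. Given a conjunction of disjunctions of $2g+1$ literals each, it is NP-hard to distinguish the case where some assignment makes at least $g$ literals true in every disjunction from the case where the formula is unsatisfiable.*

In *target set selection*, each vertex $v$ of a graph has a threshold $1\le\theta_v\le\deg(v)$. Some vertices are chosen as active seeds. Any other vertex $v$ becomes active once $\theta_v$ of its neighbors are active. A *target set* is a set of seeds that eventually activates every vertex.

**Fact 2** (Chen 2009) *There is a constant $\Delta$ with the following property. Unless NP is in quasi-polynomial time, for no $\epsilon>0$ does a polynomial-time algorithm find target sets within a factor $2^{\log^{1-\epsilon}h}$ of the smallest on all $h$-vertex graphs of maximum degree at most $\Delta$.*

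## Representation

Let $V$ be a set of $n$ constants. The input specifies the weights without reference to any hierarchy.

**Definition 1** A *flat model* consists of $f$ first-order clauses. Clause $c$ has $d_c$ variables ranging over $V$, where $1\le d_c\le d$. It comes with an explicit table $w_c:V^{d_c}\to\mathbb Q$ that is not identically zero. We call $d$ the *arity*.

**Definition 2** A *type hierarchy* is a forest of nonempty types whose roots partition $V$, and in which each non-leaf type is partitioned by two or more direct subtypes. Its *levels* $P_0,\dots,P_L$ are partitions of $V$. Level $P_0$ consists of the roots, $P_{\ell+1}$ replaces each non-leaf type of $P_\ell$ by its direct subtypes, and $P_L$ consists of the leaves. The hierarchy is *$\rho$-regular* if $|t|\le\rho|t'|$ whenever $t$ and $t'$ belong to a common level.

**Definition 3** A typed clause $(c,t_1,\dots,t_{d_c})$ *covers* the groundings of $c$ in $t_1\times\dots\times t_{d_c}$. A typed MLN over a hierarchy is a *representation* of a flat model if, for every $c$ and every grounding $\mathbf x$, the weights of the typed clauses covering it sum to $w_c(\mathbf x)$. Its *size* is the number of typed clauses with nonzero weight. It is *aligned* if the types of each typed clause belong to a common level.

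A representation defines the same distribution as the flat model. The aligned signatures are exactly those that CFPI can reach from the roots. For example, suppose `Professor` and `Student` are roots, and both are split by research area. Then (`AIProfessor`, `SystemsStudent`) is aligned, while (`Professor`, `SystemsStudent`) is not. In an aligned model, we assign each typed clause to one level that contains its types.

## Hierarchy Induction

Two constants should share a type if exchanging them rarely changes a weight. Let $H_c(x,y)$ count the ways to choose one variable of $c$, and constants for all its other variables, so that substituting $x$ and substituting $y$ for the chosen variable give different weights. This is a Hamming distance, and hence a pseudometric on $V$. When types have about $16^j$ constants, a typed clause covers about $16^{jd_c}$ groundings. We therefore measure distance at scale $j$ by

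$$D_j(x,y)=\sum_c16^{-jd_c}H_c(x,y).$$

For a pseudometric $D$ and $k\le n$, let $r(x;D,k)$ be the mean distance from $x$ to its $k$ nearest constants, including itself. Let $J$ be the largest integer with $4\cdot16^J\le n$, or $0$ if $n<64$. Define

$$\Lambda_j=\sum_{x\in V}r(x;D_j,4\cdot16^j),\qquad \Lambda=\sum_{j=1}^J\Lambda_j.$$

Algorithm 1 builds a hierarchy from the bottom up. Its subroutine *Gather*$(D,k)$ scans the constants in nondecreasing order of $r(x)=r(x;D,k)$. It makes $x$ a *hub* unless an earlier hub is within distance $4r(x)$. It returns the map $\pi$ that sends each constant to its nearest hub, breaking ties by a fixed order. The constants sent to one hub form a *cluster*. This is the filtering technique of Lin and Vitter (1992). Its use to form large clusters comes from network design (Karger and Minkoff 2000; Guha, Meyerson, and Munagala 2000).

---

**Algorithm 1** Hierarchy Induction

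**input:** a flat model
**calls:** *Gather()*, a clustering procedure

1. Let $Q_0$ be the partition of $V$ into singletons, and set $z_0(x)\leftarrow x$.
2. **for** $j=1,\dots,J$:
   - $D'(x,y)\leftarrow D_j(z_{j-1}(x),z_{j-1}(y))$
   - $\pi\leftarrow$ *Gather*$(D',2\cdot16^j)$
   - $z_j(x)\leftarrow z_{j-1}(\pi(x))$
   - Form $Q_j$ by merging the types of $Q_{j-1}$ within each cluster into types of size in $[16^j,3\cdot16^j)$.
3. **for each** clause $c$ and each signature $\sigma$ over some $Q_j$, let $\mu_c(\sigma)$ be a most frequent value of $w_c$ on $\sigma$.
4. Give $(c,\sigma)$ the weight $\mu_c(\sigma)-\mu_c(\sigma^+)$, where $\sigma^+$ is the signature over $Q_{j+1}$ that contains $\sigma$. For $j=J$, use $\mu_c(\sigma)$.
5. **return** the levels $Q_J,\dots,Q_0$ and the typed clauses of nonzero weight.

---

**Theorem 1** *Consider a flat model with $f$ clauses and arity $d$, and let $\rho\ge1$.*

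*(a) Every aligned representation over a $\rho$-regular hierarchy has size at least*

$$\max\left\{f,\ \frac{\Lambda}{3d(4\rho)^d}\right\}.$$

*(b) Algorithm 1 runs in time polynomial in the size of the tables. It returns a 3-regular hierarchy and an aligned representation of size at most*

$$64^df+320\cdot16^d\Lambda.$$

*The output is therefore at most $1000\,d(64\rho)^d$ times as large as any aligned representation over any $\rho$-regular hierarchy.*

The algorithm does not need to know $\rho$. For fixed $d$ and $\rho\ge3$, the theorem shows that the optimal size is $\Theta(f+\Lambda)$, so it can be estimated without building a hierarchy.

Intuitively, each typed clause matters at only one scale. At finer scales, one can cluster inside its types, and it creates no disagreements. At coarser scales, it covers a geometrically shrinking fraction of a signature. This is why depth does not enter the approximation factor.

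To reach a nonzero typed clause, CFPI may pass through signatures of weight zero. The returned hierarchy has depth $O(\log n)$ and fewer than 48 direct subtypes per type. Counting these signatures and all their direct refinements increases the size by a factor of at most $O(48^d\log n)$.

## Limits of Induction

The argument above needs the types in a signature to have comparable sizes. This can fail because they come from different levels, or because a level is irregular. Either failure makes induction hard.

**Theorem 2** *Fix $d\ge2$ and $\epsilon>0$. Given an integer $s$ and a flat model with one clause, $d$ variables, and integer weights, it is NP-hard to distinguish between the following cases:*

*(i) The model has a representation of size at most $s$, not necessarily aligned, over a 1-regular hierarchy.*

*(ii) Every representation over every hierarchy has size greater than $n^{\lfloor d/2\rfloor/2-\epsilon}\,s$.*

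Without alignment, an interaction between two groups of constants can be compressed from either side. It is enough that one of the groups be organized by the relevant attribute. Each group can save only by leaving some of its attributes unorganized, and choosing them consistently is a satisfiability problem.

The same difficulty arises for the extension of CFPI that refines only some variables of a clause. If the terms of our two-variable construction are placed in separate first-order clauses, the proof still applies. The small model in case (i) is then reached by refining both variables once and one of them a second time.

**Theorem 3** *Fix $0<\epsilon<1$, and assume that NP is not in quasi-polynomial time. No polynomial-time algorithm always returns a hierarchy and an aligned representation whose size is within a factor $2^{\log^{1-\epsilon}n}$ of the smallest aligned representation over all hierarchies. This holds for one clause with two variables and integer weights.*

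An irregular hierarchy can postpone the breakup of a type by shedding one constant per level. It can thus choose the order in which groups of constants are resolved. The proof turns this order into an activation order for target set selection.

## Conclusion and Future Work

We studied the problem of choosing a type hierarchy to minimize the size of a typed MLN. For aligned models of fixed arity over regular hierarchies, nearest-neighbor distances determine the optimum up to a constant, and a bottom-up algorithm attains it up to a constant. Removing either alignment or regularity rules out such a guarantee under standard complexity assumptions. Our results concern exact representation, the constants are not optimized, and we have not evaluated the algorithm empirically. Open problems include allowing small errors in the weights, inducing the hierarchy from sampled worlds instead of weight tables, and deciding whether the exponent in Theorem 2 is optimal.

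## Appendix: Proofs of Theorems

### Proof of Theorem 1

For a partition $P$ of $V$ and a pseudometric $D$, let

$$\operatorname{cost}(P;D)=\sum_{t\in P}\frac1{|t|}\sum_{x,y\in t}D(x,y).$$

If every part has at least $k$ constants, the mean distance from $x$ to its own part is at least $r(x;D,k)$. Hence

$$\sum_xr(x;D,k)\le\operatorname{cost}(P;D).\tag{1}$$

If $z:V\to V$ is constant on every part, the triangle inequality gives

$$\operatorname{cost}(P;D)\le2\sum_xD(x,z(x)).\tag{2}$$

**Part (a).** Take an aligned representation of size $s$ over a $\rho$-regular hierarchy. No table is identically zero, so $s\ge f$.

Fix $1\le j\le J$ and put $k=4\cdot16^j\le n$. Let $P$ be the deepest level whose types all have at least $k$ constants. Call a typed clause *fine* if it is assigned to a deeper level. If no such $P$ exists, take $P=\{V\}$ and call every typed clause fine. The level of a fine clause contains a type of size less than $k$. By regularity, all types of that clause have size less than $\rho k$.

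Consider two groundings of $c$ that differ in one position, where their constants lie in the same part $t$ of $P$. A typed clause that is not fine covers both or neither. So if their weights differ, a fine clause covers at least one of them. In $\operatorname{cost}(P;H_c)$, such an ordered pair is counted with coefficient $1/|t|$. For each position, the pairs in which a given grounding comes first have total coefficient at most 1, as do those in which it comes second. Thus $\operatorname{cost}(P;H_c)$ is at most $2d$ times the number of groundings of $c$ covered by fine clauses.

For a typed clause $\sigma$, let $u_\sigma$ be the size of its largest type and $d_\sigma$ its number of variables. By Equation 1,

$$\Lambda_j\le2d\sum_{\sigma:\ u_\sigma<4\rho\cdot16^j}\left(\frac{u_\sigma}{16^j}\right)^{d_\sigma}.$$

Now sum over $j$. The terms of a fixed $\sigma$ start below $(4\rho)^d$ and decrease by a factor of at least 16. Therefore

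$$\Lambda\le2d\cdot\tfrac{16}{15}(4\rho)^ds\le3d(4\rho)^ds.$$

**Properties of Gather.** The map $\pi$ returned by *Gather*$(D,k)$ has three properties.

First, $D(x,\pi(x))\le4r(x)$, by the rule for creating hubs.

Second, constants at distance zero are in the same cluster, since they have the same distances to all hubs.

Third, every cluster has at least $k/2$ constants. To see this, note that distinct hubs $a,b$ satisfy $D(a,b)>4\max\{r(a),r(b)\}$. Every constant within $2r(a)$ of $a$ is therefore strictly closer to $a$ than to any other hub. By Markov's inequality, at least half of the $k$ constants nearest to $a$ are within this distance. If $r(a)=0$, all of them are.

**Part (b): the hierarchy.** We show by induction that $z_j$ is constant on each type of $Q_j$, and that these types have sizes in $[16^j,3\cdot16^j)$. Both claims hold for $j=0$.

At step $j$, the pseudometric $D'$ vanishes within each type of $Q_{j-1}$. Each cluster is thus a union of such types, and it has at least $16^j$ constants. Within a cluster, add types to a group until its size reaches $16^j$, and then start another group. Add any incomplete last group to its predecessor. Every resulting group has size less than

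$$16^j+3\cdot16^{j-1}+16^j<3\cdot16^j.$$

The map $z_j$ is constant on clusters, so the induction is complete.

Each type of $Q_j$ contains at least two types of $Q_{j-1}$, because $3\cdot16^{j-1}<16^j$. So $Q_J,\dots,Q_0$ are the levels of a 3-regular hierarchy. The weights covering a grounding telescope to the value of $\mu_c$ on its singleton signature, which is its table entry. The output is therefore an aligned representation. Every step takes polynomial time.

**Part (b): the distances.** Let $E_j=\sum_xD_j(x,z_j(x))$, so that $E_0=0$. Fix $j\ge1$ and put $e=\sum_xD_j(x,z_{j-1}(x))$. Since $D_j\le D_{j-1}/16$, we have $e\le E_{j-1}/16$.

For the analysis, let $W$ be the partition into clusters produced by *Gather*$(D_j,4\cdot16^j)$. Its parts have at least $2\cdot16^j$ constants, and Equation 2 gives $\operatorname{cost}(W;D_j)\le8\Lambda_j$. By the triangle inequality,

$$D'(x,y)\le D_j(x,z_{j-1}(x))+D_j(x,y)+D_j(y,z_{j-1}(y)),$$

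so $\operatorname{cost}(W;D')\le8\Lambda_j+2e$. By Equation 1 and the first property of *Gather*, the map $\pi$ used at step $j$ satisfies

$$\sum_xD'(x,\pi(x))\le4(8\Lambda_j+2e).$$

Since $D'(x,\pi(x))=D_j(z_{j-1}(x),z_j(x))$, it follows that

$$E_j\le e+4(8\Lambda_j+2e)\le\tfrac9{16}E_{j-1}+32\Lambda_j.$$

Summing over $j$ gives

$$\sum_{j=1}^JE_j\le\tfrac{16}7\cdot32\Lambda\le80\Lambda.\tag{3}$$

**Part (b): the size.** Let $m_{j,c}$ count the groundings of $c$ whose weight differs from the value of $\mu_c$ on their signature over $Q_j$.

Choose a grounding $\mathbf x$ uniformly. Obtain $\mathbf x'$ by resampling each of its constants uniformly within that constant's type in $Q_j$. A most frequent value disagrees with no more entries of a signature than any other value does. Hence

$$m_{j,c}\le n^{d_c}\Pr[w_c(\mathbf x)\ne w_c(\mathbf x')].$$

Perform the resampling one position at a time. Every intermediate grounding is uniform on $V^{d_c}$. A union bound over positions, followed by Equation 2, gives

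$$m_{j,c}\le\operatorname{cost}(Q_j;H_c)\le2\sum_xH_c(x,z_j(x)).$$

Suppose a signature $\sigma$ over $Q_{j-1}$ receives nonzero weight. Then $\mu_c(\sigma^+)$ differs from a most frequent value on $\sigma$, so it occurs on at most half of $\sigma$. Thus $\sigma$ contributes at least $\frac12 16^{(j-1)d_c}$ groundings to $m_{j,c}$. Distinct signatures over $Q_{j-1}$ are disjoint. The number of typed clauses returned on that level is therefore at most

$$\sum_c2\cdot16^{-(j-1)d_c}m_{j,c}\le4\cdot16^dE_j.$$

Finally, $Q_J$ has at most $n/16^J<64$ types, so the top level contributes at most $64^df$ clauses. Equation 3 now gives (b). Combining (a) and (b) bounds the ratio by $64^d+960\,d(64\rho)^d\le1000\,d(64\rho)^d$. □

### Proof of Theorem 2

Let $g$ be a constant to be chosen, $k=2g+1$, and $p=\lfloor d/2\rfloor$. Take an instance of Fact 1 with $h$ disjunctions. By repeating disjunctions, we may assume $h>16k^4$. We may also assume that some variable occurs with both signs, since otherwise the instance is trivial.

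**Construction.** For each disjunction $u$, create a separate copy $X_u$ of $\{1,\dots,h\}^k$. Its coordinates correspond to the literals of $u$. The constants are the elements of these copies, so $n=h^{2g+2}$. Put $B=2h^2$. For $x\in X_u$ and $y\in X_v$, define

$$w(x,y)=\sum_{(a,b)}B^{ka+b}x_ay_b,\tag{4}$$

where the sum is over positions $a,b\in\{1,\dots,k\}$ such that literal $a$ of $u$ is the negation of literal $b$ of $v$. The table of the flat model is

$$w^*(x^1,\dots,x^d)=\prod_{i=1}^pw(x^{2i-1},x^{2i}).$$

Set $s_0=k^2h^{3g+4}$ and $s=hs_0^p$. For fixed $d$ and $g$, the construction takes polynomial time.

**The first case.** Suppose an assignment makes at least $g$ literals true in every disjunction. Select exactly $g$ true literals in each. Use the sets $X_u$ as root types. Split each into *middle types* by fixing its $g+1$ unselected coordinates, and split the middle types into singletons. This hierarchy is 1-regular.

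Consider one term of Equation 4 on $X_u\times X_v$. One of its two literals is false and hence unselected. The corresponding coordinate is constant on each middle type. The term can thus be represented by pairing the middle types on that side with the singletons on the other, using $h^{g+1}h^{2g+1}$ typed clauses. There are at most $k^2h^2$ terms in all, so $w$ has a representation of size at most $s_0$.

Multiplying out gives a representation of $w^*$. When $d$ is odd, we repeat each typed clause for all $h$ root types of the last variable. The size is at most $s$.

**The second case.** Suppose the formula is unsatisfiable, and take any representation over any hierarchy. Order the constants so that every type is an interval. A *step* of $X_u$ is a pair of consecutive elements in the induced order on $X_u$. Every step changes some coordinate, so some coordinate $a_u$ changes in at least $(h^k-1)/k\ge h^k/(2k)$ steps.

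Choose literal $a_u$ from each disjunction $u$. Two chosen literals must be complementary, since otherwise all of them could be made true. Say they belong to $u$ and $v$. For steps $(x,x')$ of $X_u$ and $(y,y')$ of $X_v$,

$$w(x',y')-w(x,y')-w(x',y)+w(x,y)=\sum_{(a,b)}B^{ka+b}(x'_a-x_a)(y'_b-y_b).$$

The exponents are distinct, and the coefficients are integers of absolute value less than $B$. The sum is therefore nonzero whenever one coefficient is nonzero. In particular, it is nonzero whenever the steps change $a_u$ and $a_v$, respectively. This happens for at least $h^{2k}/(4k^2)$ pairs of steps.

We finish by counting corners, a standard device for sums of rectangles (e.g., Karloff et al. (2011)). Choose a step for each of the first $2p$ variables, alternating between $X_u$ and $X_v$. If $d$ is odd, fix the last variable throughout. Take the difference of $w^*$ along all $2p$ steps. This is a product of $p$ differences of the form above, so it is nonzero for at least $(h^{2k}/(4k^2))^p$ choices.

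A typed clause contributes to this difference only if each chosen step has exactly one endpoint in the corresponding type. Types are intervals, so each typed clause contributes to at most $2^{2p}$ choices. The representation therefore has size at least

$$\left(\frac{h^{4g+2}}{16k^2}\right)^p=\frac sh\left(\frac{h^{g-2}}{16k^4}\right)^p>s\,h^{(g-4)p}=s\,n^{p(g-4)/(2g+2)}.$$

For a sufficiently large constant $g$, the last exponent exceeds $p/2-\epsilon$. □

### Proof of Theorem 3

Take an instance of Fact 2 with $h\ge2$ vertices. Let $\tau\ge1$ be the size of a smallest target set.

**Construction.** Let $N=2^{\Delta!\lceil2\log_2h\rceil}$. For each vertex $v$, put

$$\kappa_v=\deg(v)-\theta_v+1,\qquad q_v=N^{1/\kappa_v}.$$

Since $1\le\kappa_v\le\Delta$, the number $q_v$ is a power of two and is at least $h^2$. Let $X_v$ be a separate copy of the set of polynomials of degree less than $\kappa_v$ over the field with $q_v$ elements. Each $X_v$ has $N$ elements, and together they form the $n=hN=h^{O(1)}$ constants.

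Assign distinct evaluation points to the neighbors of $v$. For $x\in X_v$, write $x(u)$ for its value at the point assigned to $u$. If $x\in X_v$, $y\in X_u$, and $u$ is adjacent to $v$, let $w(x,y)$ be a positive integer that uniquely encodes the pair $(v,x(u))$. All other weights are zero. The table has the following property.

> (∗) Let $x\in X_v$, and let $x'$ be any other constant. Among any $\kappa_v$ neighbors of $v$, there is a $u$ such that $w(x,y)\ne w(x',y)$ for all $y\in X_u$.

If $x'\in X_v$, this holds because $\kappa_v$ values determine a polynomial. Otherwise it holds for every neighbor, because $w(x,y)$ encodes $v$.

**From a target set to a representation.** Take a smallest target set. List the vertices in an order of activation, with the seeds first, and reverse the list to get $v_1,\dots,v_h$. A non-seed $v$ then has at least $\theta_v$ later neighbors, and hence at most $\kappa_v-1$ earlier ones.

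For each $v$, choose $\kappa_v-1$ neighbors, including all the earlier ones if $v$ is not a seed. Partition $X_v$ according to the values at the chosen neighbors. This gives $N/q_v$ sets of size $q_v$, which we use as root types.

A root type inside $X_{v_i}$ sheds one constant, as a singleton leaf, at each of the levels $1,\dots,i-1$. At level $i$, the remainder splits into singletons. This is possible because $q_{v_i}\ge h+1$. Before level $i$, the set $X_{v_i}$ consists of at most $hN/q_{v_i}\le N/h$ types.

For adjacent $v_i$ and $v_j$, the weight on $X_{v_i}\times X_{v_j}$ depends only on the first argument. We represent this block as follows.

- If $i<j$, use level $i$, where $X_{v_i}$ consists of singletons. This takes at most $N^2/h$ typed clauses.
- If $i>j$ and $v_i$ is not a seed, the weight depends only on the root type of the first argument. Use level 0, with at most $N^2/h$ typed clauses.
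- If $i>j$ and $v_i$ is a seed, use level $i$, with $N^2$ typed clauses.

There are at most $\Delta h$ blocks, and at most $\Delta\tau$ are of the third kind. So there is an aligned representation of size at most

$$\Delta N^2+\Delta\tau N^2\le2\Delta\tau N^2.\tag{5}$$

**From a representation to a target set.** Take an aligned representation of size $s$ with levels $P_0,\dots,P_L$. Add the partition $P_{-1}=\{V\}$ and the partition $P_{L+1}$ into singletons, with no clauses assigned to them. We construct a sequence of deletions, similar to the degeneracy sequences of Bonnet et al. (2024).

Start with $S=V$, and run stages $\ell=L+1,L,\dots,0$. At the start of stage $\ell$, the set $S$ contains exactly one constant from each part of $P_\ell$. Each typed clause of level $\ell$ thus covers exactly one pair in $S\times S$. *Mark* that pair. Then, while some part of $P_{\ell-1}$ contains two constants $x,x'\in S$, delete whichever of the two is the first entry of more marked pairs in $S\times S$, breaking ties arbitrarily. Define the *price* of the deletion as the number of $y\in S$ with $w(x,y)\ne w(x',y)$, counted just before deleting.

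During the deletions of stage $\ell$, an unmarked pair in $S\times S$ is covered by no clause of level $\ell$ or deeper. A clause of a shallower level covers both or neither of $(x,y)$ and $(x',y)$. So their weights can differ only if one of them is marked. The price is therefore at most twice the number of marked pairs that the deletion removes from $S\times S$. At most $s$ pairs are ever marked, so the total price is at most $2s$.

At the end, $S$ has one element. Order the vertices $v$ by the time at which $|S\cap X_v|$ drops to $N/2$. Call $v$ *stuck* if fewer than $\theta_v$ of its neighbors precede it. By induction along this order, the stuck vertices form a target set.

A stuck vertex $v$ has at least $\kappa_v$ later neighbors. Each of their sets has more than $N/2$ constants in $S$ throughout the first $N/2$ deletions from $X_v$. By (∗), each of these deletions has price at least $N/2$. Every stuck vertex thus accounts for a price of at least $N^2/4$, and different vertices account for different deletions. We have found, in polynomial time, a target set of size at most $8s/N^2$.

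**Conclusion.** By Equation 5, an $\alpha$-approximate aligned representation yields a target set of size at most $16\Delta\alpha\tau$. Suppose $\alpha=2^{\log^{1-\epsilon}n}$. Since $n=h^{O(1)}$, we have $16\Delta\alpha\le2^{\log^{1-\epsilon/2}h}$ for all sufficiently large $h$. Smaller instances can be solved exactly, so this contradicts Fact 2. □

## References

Agarwal, D.; Barman, D.; Gunopulos, D.; Young, N. E.; Korn, F.; and Srivastava, D. 2007. Efficient and effective explanation of change in hierarchical summaries. In *Proceedings of the ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*.

Anagnostopoulos, A.; Dasgupta, A.; and Kumar, R. 2008. Approximation algorithms for co-clustering. In *Proceedings of the ACM Symposium on Principles of Database Systems*.

Austrin, P.; Guruswami, V.; and Håstad, J. 2017. $(2+\epsilon)$-Sat is NP-hard. *SIAM Journal on Computing* 46(5):1554–1573.

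Bonnet, É.; Duron, J.; Sylvester, J.; and Zamaraev, V. 2024. Symmetric-difference (degeneracy) and signed tree models. In *Proceedings of the International Symposium on Mathematical Foundations of Computer Science*.

Chen, N. 2009. On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics* 23(3):1400–1415.

Domingos, P., and Lowd, D. 2009. *Markov Logic: An Interface Layer for Artificial Intelligence*. Morgan & Claypool.

Guha, S.; Meyerson, A.; and Munagala, K. 2000. Hierarchical placement and network design problems. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Jegelka, S.; Sra, S.; and Banerjee, A. 2009. Approximation algorithms for tensor clustering. In *Proceedings of the International Conference on Algorithmic Learning Theory*.

Karger, D. R., and Minkoff, M. 2000. Building Steiner trees with incomplete global knowledge. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

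Karloff, H.; Korn, F.; Makarychev, K.; and Rabani, Y. 2011. On parsimonious explanations for 2-D tree- and linearly-ordered data. In *Proceedings of the Symposium on Theoretical Aspects of Computer Science*.

Kiddon, C., and Domingos, P. 2011. Coarse-to-fine inference and learning for first-order probabilistic models. In *Proceedings of the Twenty-Fifth AAAI Conference on Artificial Intelligence*.

Kok, S., and Domingos, P. 2007. Statistical predicate invention. In *Proceedings of the International Conference on Machine Learning*.

Lee, K.; Ko, J.; and Shin, K. 2022. SLUGGER: Lossless hierarchical summarization of massive graphs. In *Proceedings of the IEEE International Conference on Data Engineering*.

Lin, J.-H., and Vitter, J. S. 1992. Approximation algorithms for geometric median problems. *Information Processing Letters* 44(5):245–249.

Puolamäki, K.; Hanhijärvi, S.; and Garriga, G. C. 2008. An approximation ratio for biclustering. *Information Processing Letters* 108(2):45–49.

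Roy, D. M.; Kemp, C.; Mansinghka, V. K.; and Tenenbaum, J. B. 2006. Learning annotated hierarchies from relational data. In *Advances in Neural Information Processing Systems 19*.
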